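# A Short Proof of the Bias and Variance Expansions of the Local Linear Estimator for Sparse Multinomial Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Baek (1998) obtained the bias and variance of the local linear estimator of an interior cell probability by approximating and inverting moment matrices. We give a short proof that uses no matrices. At an interior cell the estimator is exactly a symmetric moving average of the cell frequencies, and one Taylor expansion gives both of its moments. We assume a twice continuously differentiable density, a symmetric Riemann integrable kernel of compact support, and a shrinking window that covers a growing number of cells. The remainders obtained are smaller than those of the original theorem. For nonnegative kernels and equal cells partitioning $[0,1]$, we also deduce the mean sum of squared errors.

Keywords: Sparse multinomial; Local linear estimator; Moving average; Bias and variance

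## 1. INTRODUCTION

Suppose that $N$ independent observations are classified into $m$ ordered cells with probabilities $p_1,\cdots,p_m$. If $N/m$ is small, a single cell count says little about its own probability, and it is natural to borrow from the neighboring cells. Burman (1987) and Hall and Titterington (1987) did this with kernel weights, and Dong and Simonoff (1994) corrected the weights near the ends of the table. Aerts, Augustyns and Janssen (1997) used local polynomial fitting, and obtained the optimal rate for the mean sum of squared errors ($MSSE$) and a central limit theorem. Baek (1998) independently studied the local linear case. The main result of that paper, its Theorem 2.1, gives the bias and variance at interior cells.

Baek's proof follows the regression calculation in Wand and Jones (1995). It expands each cell probability about its own center and again about the point of estimation, and it inverts an approximate moment matrix. It then splits the multinomial covariance matrix into two parts, one handled by a quoted result and the other by three double sums. Another standard route, through weights that reproduce polynomials (Tsybakov (2009, Section 1.6)), also requires control of the inverse moment matrix.

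Three observations make all of these steps unnecessary.

1. The grid is symmetric about an interior cell, so the slope drops out of the first normal equation exactly. Nothing has to be inverted.
2. All cells are translates of one another, so $p_{i+k}$ can be expanded directly about $p_i$. No midpoint approximation is made.
3. The cell counts are dependent, but the observations are not. The variance is that of a sample mean, and no covariances appear.

None of these devices is new in itself. Viewing local least squares as a moving average goes back to classical graduation (see Macaulay (1931), and Müller (1987) for the kernel form). The parity cancellation on a symmetric design is well known, and is used for example by Sidorenko and Riedel (1993, proof of Theorem 2). The resulting moving average is the estimator of Hall and Titterington, in the form displayed in Baek's equation (2.1). Its variance is computed as for a kernel density estimator (Rosenblatt (1956), Parzen (1962)). The contribution here is to show that these devices alone prove the whole theorem.

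Section 2 states the theorem and its consequence for $MSSE$, and Section 3 works out an exact example. The proofs are in the Appendix and rely on none of the results cited above.

## 2. BIAS AND VARIANCE OF THE LOCAL LINEAR ESTIMATOR

Let $Z_1,\cdots,Z_N$ be independent with $P(Z_r=j)=p_j$, and let $y_j$ be the proportion of them equal to $j$. The design points may be either $x_j=j/m$, as in Baek (1998), or the midpoints $x_j=(j-\frac12)/m$, for $j=1,\cdots,m$. Put $C_j=[x_j-\frac1{2m},\,x_j+\frac1{2m}]$. For a fixed probability density $f$ on $[0,1]$, we assume that

$$p_j=\int_{C_j}f(x)\,dx\qquad\text{whenever } C_j\subset[0,1]. \tag{2.1}$$

By a kernel we mean a bounded Riemann integrable function $K$ with $\int K=1$. It may take negative values. We write

$$\mu_2(K)=\int u^2K(u)\,du,\qquad R(K)=\int K^2(u)\,du .$$

The local linear estimator $\hat p_i$ with bandwidth $\lambda$ is the intercept $a$ in the solution $(a,b)$ of the normal equations

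$$\sum_{j=1}^m K\Big(\frac{x_j-x_i}{\lambda}\Big)(x_j-x_i)^l\,\{y_j-a-b(x_j-x_i)\}=0,\qquad l=0,1. \tag{2.2}$$

Baek's definition (2.3) is this solution in matrix notation. Like that definition, we presuppose that the system is nonsingular, which is automatic when $K\ge0$ and $m\lambda$ is large.

**Theorem 2.1** Suppose that $f$ is twice continuously differentiable on $[0,1]$, and that the kernel $K$ is even and vanishes outside $[-1,1]$. If $\lambda\to0$ and $m\lambda\to\infty$, then

$$E(\hat p_i)-p_i=\frac{\lambda^2}{2m}f^{(2)}(x_i)\mu_2(K)+o\Big(\frac{\lambda^2}{m}\Big), \tag{2.3}$$

$$Var(\hat p_i)=\frac{R(K)p_i}{N\lambda m}+o\Big(\frac1{N\lambda m^2}\Big), \tag{2.4}$$

uniformly in $N\ge1$ and in the interior cells, that is, those with $\lambda<x_i<1-\lambda$.

Baek's remainders are $o(\lambda^2/m)+O(m^{-2})$ for the bias and $o(1/(N\lambda m))+O(1/(Nm))$ for the variance, so both of the original formulas follow. The extra factor $1/m$ in the remainder of (2.4) matters. Since $p_i=O(1/m)$, the leading variance term is itself $o(1/(N\lambda m))$, so the original remainder is too large to identify it.

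To sum the squared errors over the table, we need in addition only order bounds at the boundary cells.

**Corollary 2.1** Under the assumptions of Theorem 2.1, suppose also that $K\ge0$ and $x_j=(j-\frac12)/m$, so that the cells partition $[0,1]$. Then

$$MSSE=\sum_{i=1}^mE(\hat p_i-p_i)^2=\frac{\lambda^4\mu_2^2(K)}{4m}\int_0^1\{f^{(2)}(x)\}^2dx+\frac{R(K)}{N\lambda m}+o\Big(\frac{\lambda^4}{m}+\frac1{N\lambda m}\Big). \tag{2.5}$$

In particular, if $N\to\infty$ and $N^{1/5}/m\to0$, a bandwidth proportional to $N^{-1/5}$ gives $MSSE=O(m^{-1}N^{-4/5})$.

**Remark 2.1:** Baek's statement leaves implicit the usual conditions on the kernel and the bandwidth, which serve there to justify Taylor expansions and to replace kernel sums by integrals. We have written them out. For $K\ge0$, the formulas with Baek's remainders hold whenever $\lambda\to0$ and $m\to\infty$, even if $m\lambda$ does not tend to infinity. This is also checked in the Appendix.

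## 3. AN EXACT EXAMPLE

Take the Beta(2,2) density $f(x)=6x(1-x)$ and the uniform kernel $K=\frac12$ on $[-1,1]$, and let $h=m\lambda$ be an integer. Then $f^{(2)}=-12$, $\mu_2(K)=\frac13$ and $R(K)=\frac12$. At an interior cell, $\hat p_i$ is the plain average of $2h+1$ frequencies, so $N(2h+1)\hat p_i$ is binomial. The expansion (A.3) below has no remainder in this case, and

$$E(\hat p_i)-p_i=-\frac{2\lambda^2}{m}\Big(1+\frac1h\Big),\qquad Var(\hat p_i)=\frac1N\Big[\frac{E(\hat p_i)}{2h+1}-\{E(\hat p_i)\}^2\Big].$$

The leading terms in Theorem 2.1 are $-2\lambda^2/m$ and $p_i/(2hN)$, in agreement with these expressions. The factor $1+1/h$ shows that $m\lambda\to\infty$ cannot be dropped from the sharper formula (2.3).

## APPENDIX

**Proof of Theorem 2.1** Put $h=m\lambda$. Sums run over the integers $|k|\le h$, and all $o$ and $O$ terms are uniform in $i$, $k$ and $N$.

*The estimator.* Since $\lambda<x_i<1-\lambda$, every point $x_i+k/m$ with $|k|\le h$ lies in $(0,1)$. It is therefore a design point $x_{i+k}$, and $C_{i+k}\subset[0,1]$. As $\sum kK(k/h)=0$, the slope $b$ cancels from equation (2.2) with $l=0$, which leaves

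$$\hat p_i=\sum_k w_k\,y_{i+k}=\frac1N\sum_{r=1}^N w_{Z_r-i},\qquad w_k=\frac{K(k/h)}{\sum_l K(l/h)}. \tag{A.1}$$

Here $\sum w_k=1$, $\sum kw_k=0$, and $w_k=0$ for $|k|>h$. The Riemann sums $h^{-1}\sum G(k/h)$ converge to $\int G$ for $G=K$, $u^2K$ and $K^2$. Hence

$$w_k=O(h^{-1}),\qquad \sum k^2w_k=h^2\{\mu_2(K)+o(1)\},\qquad \sum w_k^2=h^{-1}\{R(K)+o(1)\}. \tag{A.2}$$

*The expansion.* By (2.1), $p_{i+k}=\int_{C_i}f(x+k/m)\,dx$. Apply Taylor's formula at $x$. Its second derivative is evaluated within $\lambda+1/m$ of $x_i$, and $f^{(2)}$ is uniformly continuous, so

$$p_{i+k}=p_i+\frac km\int_{C_i}f^{(1)}(x)\,dx+\frac{k^2}{2m^3}\{f^{(2)}(x_i)+o(1)\}. \tag{A.3}$$

In particular $p_{i+k}=p_i+O(\lambda/m)$, where $p_i=O(1/m)$.

*The bias.* Multiply (A.3) by $w_k$ and sum. The linear term vanishes and $\sum k^2|w_k|=O(h^2)$, so (A.2) gives

$$E(\hat p_i)-p_i=\sum w_kp_{i+k}-p_i=\frac{h^2}{2m^3}\{f^{(2)}(x_i)\mu_2(K)+o(1)\}.$$

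Since $h^2/m^3=\lambda^2/m$, this is (2.3). It also shows that $E(\hat p_i)=O(1/m)$.

*The variance.* By (A.1), $\hat p_i$ is the mean of $N$ independent copies of $w_{Z_1-i}$. Therefore

$$N\,Var(\hat p_i)=\sum w_k^2\,p_{i+k}-\{E(\hat p_i)\}^2=\Big\{p_i+O\Big(\frac\lambda m\Big)\Big\}\frac{R(K)+o(1)}{h}+O\Big(\frac1{m^2}\Big).$$

Since $m^{-2}=\lambda/(mh)$, the right side is $R(K)p_i/h+o(1/(mh))$. This is (2.4). ∎

The theorem is now proved. The remaining arguments concern only the two supplementary statements of Section 2.

**Proof of Remark 2.1** Along the terms of the sequence with $h>m^{1/2}$, Theorem 2.1 applies. Consider the terms with $h\le m^{1/2}$. Neither (A.1) nor (A.3) used $h\to\infty$, and the $w_k$ are now nonnegative with sum one. So the bias and its stated leading term are both $O(h^2/m^3)=O(m^{-2})$. Likewise $Var(\hat p_i)\le N^{-1}\sum w_k^2p_{i+k}=O(1/(Nm))$, while its stated leading term is $o(1/(N\lambda m))$. Both differences are thus within Baek's remainders. ∎

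**Proof of Corollary 2.1** There are $O(h)=o(m)$ cells that are not interior. For sums over the interior cells we therefore have $m^{-1}\sum\{f^{(2)}(x_i)\}^2\to\int_0^1\{f^{(2)}\}^2$ and $\sum p_i\to1$. By Theorem 2.1, these cells contribute the right side of (2.5).

For the other cells we use the standard argument with weights that reproduce linear functions, as in Tsybakov (2009, Section 1.6). Sums now run over $J=\{k:|k|\le h,\ 1\le i+k\le m\}$. Put

$$u_k=\frac kh,\quad S=\sum K(u_k),\quad v_k=\frac{K(u_k)}S,\quad \bar u=\sum v_ku_k,\quad s^2=\sum v_k(u_k-\bar u)^2 .$$

Once $\lambda<\frac12$, the set $J$ contains all the integers of $[0,h]$ or all those of $[-h,0]$. As $K$ is even and nonnegative, Riemann sums give $\frac12+o(1)\le S/h\le1+o(1)$ and

$$s^2=\frac12\sum_{k,l}v_kv_l(u_k-u_l)^2\ge\frac12\int_0^1\!\!\int_0^1K(u)K(t)(u-t)^2\,du\,dt+o(1),$$

uniformly in $i$. The double integral is positive, so $s^2$ is eventually bounded away from zero. Solving (2.2) gives

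$$\hat p_i=\sum\tilde w_k\,y_{i+k},\qquad \tilde w_k=v_k\Big\{1-\frac{\bar u(u_k-\bar u)}{s^2}\Big\}.$$

These weights satisfy $\sum\tilde w_k=1$, $\sum k\tilde w_k=0$ and $\tilde w_k=O(1/h)$.

All cells now lie in $[0,1]$, so (A.3) holds for every $k\in J$. The bias is therefore $O(\lambda^2/m)$. The variance is at most $N^{-1}\sum\tilde w_k^2p_{i+k}=O(1/(Nmh))$. The $O(h)$ boundary cells thus contribute $O(\lambda^5/m)+O(1/(Nm))$, which is absorbed in the remainder of (2.5). ∎

**Note:** No priority is claimed for the formulas (2.3)–(2.5), for which Aerts, Augustyns and Janssen (1997) should be consulted along with Baek (1998). The full text of the former paper was not available for comparison, so the comparison of proofs in Section 1 refers to Baek's argument and the textbook arguments named there.

## REFERENCES

Aerts, M., Augustyns, I. and Janssen, P. (1997). "Smoothing Sparse Multinomial Data Using Local Polynomial Fitting," *Journal of Nonparametric Statistics*, **8**, 127-147.

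Baek, J. (1998). "A Local Linear Kernel Estimator for Sparse Multinomial Data," *Journal of the Korean Statistical Society*, **27**, 515-529.

Burman, P. (1987). "Smoothing Sparse Contingency Tables," *Sankhyā*, Ser. A, **49**, 24-36.

Dong, J. and Simonoff, J. S. (1994). "The Construction and Properties of Boundary Kernels for Smoothing Sparse Multinomials," *Journal of Computational and Graphical Statistics*, **3**, 57-66.

Hall, P. and Titterington, D. M. (1987). "On Smoothing Sparse Multinomial Data," *Australian Journal of Statistics*, **29**, 19-37.

Macaulay, F. R. (1931). *The Smoothing of Time Series*, New York, National Bureau of Economic Research.

Müller, H.-G. (1987). "Weighted Local Regression and Kernel Methods for Nonparametric Curve Fitting," *Journal of the American Statistical Association*, **82**, 231-238.

Parzen, E. (1962). "On Estimation of a Probability Density Function and Mode," *The Annals of Mathematical Statistics*, **33**, 1065-1076.

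Rosenblatt, M. (1956). "Remarks on Some Nonparametric Estimates of a Density Function," *The Annals of Mathematical Statistics*, **27**, 832-837.

Sidorenko, A. and Riedel, K. S. (1993). "Sufficient Conditions for a Linear Estimator to be a Local Polynomial Regression," manuscript, arXiv:1803.06050.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, New York, Springer.

Wand, M. P. and Jones, M. C. (1995). *Kernel Smoothing*, London, Chapman & Hall.
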